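# Noninteractive Self-Enforcing Privacy: A Sharp Threshold for Reconstructing Schemes

Claude

*Autonomous unpublished manuscript*

Suppose that a pollster collects one private bit from each of $n$ respondents and posts a bond, payable to anyone who can show that the bits have leaked. The pollster also wants to answer $\epsilon$-differentially private queries without being framed. How small a leak can be punished if the evidence must be checked without the pollster's help?

We study this question for uniformly random data, bounded $\epsilon$, and $\epsilon n$ much larger than the security parameter. Under the Decisional Diffie-Hellman assumption, we give a scheme with no trusted party in which every submission is a bait and only $o(n)$ bits are altered. For fixed $\gamma<1/2$ and $\xi>0$, it punishes leaks of $(1+\xi)\epsilon n/D(\gamma)$ bits with accuracy $1/2+\gamma$, where $D(\gamma)=2\gamma\ln\frac{1+2\gamma}{1-2\gamma}$. This is optimal, constant included, among schemes in which a leak lets the respondents reconstruct the collected bits. For queries and inputs fixed before an honestly run collection, $\epsilon$ improves to $\epsilon\tanh(\epsilon/2)$. Finally, no noninteractive scheme that is safe against all efficient $\epsilon$-differentially private queries can punish every leak of $(\epsilon n/9)^{1/3}$ bits.

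Categories and Subject Descriptors: E.3 [**Data**]: Data Encryption; E.4 [**Data**]: Coding and Information Theory

Additional Key Words and Phrases: data collection, differential privacy, leakage deterrence

## 1. INTRODUCTION

Golle, McSherry, and Mironov [2008] proposed making a pollster answerable for the data it collects. Some submissions are *baits*, whose values their senders do not know. A leak exposes baits, and so supplies evidence with which to claim a bounty. A differentially private release should expose too little to support a claim.

Their schemes differ in what they offer. One has noninteractive verification and nearly exact data, but forbids all publication. A second makes every input a bait and allows publication, but randomizes the data. The other two require the pollster to take part in its own indictment. The authors asked whether one protocol can have all the desirable properties, and which of them exclude each other.

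Their main guarantee for noninteractive verification is Theorem 4.1. An $\epsilon$-differentially private query multiplies the chance of guessing the pollster's $\kappa$-bit secret by at most $\exp(\epsilon\kappa\max_i s_i)$, where $s_i$ counts the respondents assigned to position $i$. Their Theorem 4.3 does better for counting queries that are independent of this assignment. We strengthen both results and prove limits on any further improvement.

Let $\lambda$ be the security parameter, let $\epsilon$ be bounded, and put
$$D(\gamma)=2\gamma\ln\frac{1+2\gamma}{1-2\gamma}\ \ge\ 8\gamma^2,\qquad D(1/2)=\infty .$$
Statements about catching leaks assume uniformly random data. Our results are as follows.

1. **A scheme.** Assume Decisional Diffie-Hellman (DDH) and $\epsilon n/\lambda\to\infty$. There is a noninteractive scheme without a trusted party in which every input is a bait and $o(n)$ bits are altered. It is safe even if all respondents collude and choose the query. For fixed $\gamma<1/2$ and $\xi>0$, it catches leaks of $(1+\xi)\epsilon n/D(\gamma)$ bits of accuracy $1/2+\gamma$. It also catches error-free leaks of $O(\epsilon n/\ln(\epsilon n/\lambda))$ bits.

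2. **A matching bound.** Among schemes in which a leak lets the respondents reconstruct the collected bits, the threshold $\epsilon n/D(\gamma)$ is asymptotically exact. The error-free threshold has the right order when $\epsilon n\ge\lambda^{1+\Omega(1)}$. This class contains our scheme and both noninteractive schemes of Golle et al.

3. **Independent queries.** If the query and inputs are fixed before an honestly run collection, item 1 holds with $\epsilon\tanh(\epsilon/2)\le\epsilon^2/2$ in place of $\epsilon$. This covers every efficient differentially private query. For leaks of all $n$ bits, the resulting accuracy threshold is the best possible.

4. **An incompatibility.** A noninteractive scheme that is safe against all efficient $\epsilon$-differentially private queries cannot catch all leaks of $(\epsilon n/9)^{1/3}$ bits, whatever cryptography it uses. Interactive schemes have no such dependence on $n$.

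### 1.1 Overview of Existing Solutions

The closest work is that of Golle et al. [2008]. Their model, and the idea of masking each response with a hidden bit of the pollster's secret, are our starting point. Bella et al. [2008] and Stegelmann [2010] examined threats to those schemes and the fairness of indictment. We know of no later improvement to their thresholds, and of no earlier lower bound.

Collateral that is unlocked by a leak also appears in leakage-deterring cryptography [Kiayias and Tang 2013] and in penalties for leaking watermarked media [Mangipudi et al. 2018]. Those settings do not require that statistical releases remain safe. Verifiable differential privacy [Biswas and Cormode 2022] certifies a designated release, but says nothing about other disclosures.

The statistical question behind *interactive* indictment is how many random inputs can be guessed from a private output. It is now studied as one-run auditing [Steinke et al. 2023; Keinan et al. 2025], where the tight bound for pure differential privacy is known. There, however, the guesses are checked by someone who knows the inputs. In our setting the check is public, and the query itself may run it.

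### 1.2 Overview of Our Techniques

We encode the secret sparsely. Each symbol of a codeword marks one slot out of $M$, and a respondent's bit is flipped only if she draws a marked slot. Each flip gives a private query at most $\epsilon$ nats of information. Each flip that is leaked gives the bounty hunter about $D(\gamma)$ nats. Comparing these two rates gives the threshold.

The encoding is pulse-position modulation, as used for capacity per unit cost [Verdú 1990]. Placing the bounty on a short hash of a long secret is a device from leakage-resilient cryptography [Alwen et al. 2009; Katz and Vaikuntanathan 2009].

The contrast between $\epsilon n$ and $\epsilon^2n$ is known from max-information [Dwork et al. 2015]. We need the exact constant for rare bits. It comes from combining a bit-by-bit posterior argument, as in Steinke et al. [2023], with the extremality of randomized response on one bit [Kairouz et al. 2016].

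Our lower bounds build a private query out of the scheme's own algorithms. The first weights candidates exponentially by Hamming distance, as do transformations from robust to private estimators [Asi et al. 2023; Hopkins et al. 2023], and uses rejection sampling to stay efficient. The second combines the method of conditional expectations with sample-and-aggregate [Nissim et al. 2007] and the exponential mechanism [McSherry and Talwar 2007].

### 1.3 Article Outline

Section 2 gives the model. Section 3 describes the scheme and states the main theorem, which Section 4 proves. Section 5 establishes the matching bound, and Section 6 treats arbitrary noninteractive schemes. Section 7 compares the bounds, and Section 8 concludes.

## 2. MODEL

A *scheme* begins with the pollster publishing some parameters. Each respondent $i$, who holds a bit $x_i$, then runs a submission protocol once. The pollster obtains a vector $v\in\{0,1\}^n$, with $0$ recorded for any submission that a respondent abandons. We write $\omega$ for the pooled view of the respondents, including their inputs and the public parameters.

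A bounty hunter who sees a leak $z$ computes evidence $\mathsf{Hunt}(\omega,z)$. A public algorithm $\mathsf{Verify}$ accepts or rejects it. The scheme is *noninteractive* because neither algorithm contacts the pollster or a judge. Both are efficient and deterministic, and any coins of the hunter are included in $\omega$.

All parties run in nonuniform polynomial time in $\lambda$, and $n$ is polynomial in $\lambda$. Other parameters may depend on $\lambda$ unless they are called fixed. Throughout, $0<\epsilon\le\epsilon_0$ for an arbitrary constant $\epsilon_0$.

### 2.1 Privacy Breach

*Definition 2.1.* Let $1\le\ell\le n$ and $0<\gamma\le1/2$. A string $z\in\{0,1,\bot\}^n$ is an *$(\ell,\gamma)$-breach* if at least $\ell$ of its entries are bits, and at least a $1/2+\gamma$ fraction of these agree with $v$. Entries for submissions that the pollster refused to receive are treated as $\bot$.

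*Definition 2.2.* Let the respondents be honest, with independent uniform bits. A scheme *catches* $(\ell,\gamma)$-breaches if every efficient pollster, honest or not, has negligible probability of producing such a breach $z$ for which $\mathsf{Hunt}(\omega,z)$ is rejected.

The pollster chooses both the leaked positions and the errors. Uniform data make $1/2$ the right baseline, since with skewed data a constant string could be accurate without disclosing anything.

### 2.2 Differential Privacy and Safety

A randomized function $F$ is *$\epsilon$-differentially private* if changing one input bit changes the probability of each output by a factor of at most $e^\epsilon$ [Dwork et al. 2006].

*Definition 2.3.* Let the pollster be honest, and let an efficient adversary control all respondents. After the collection, the adversary names a randomized circuit $F$, which must be $\epsilon$-differentially private whatever the adversary has seen. It receives $F(v)$. The scheme is *$\epsilon$-safe* if every such adversary produces accepted evidence with negligible probability.

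The scheme is *$\epsilon$-safe for independent queries* if this holds for adversaries that fix $F$ and all inputs to the submission protocol before the first submission, and then follow that protocol. They may still use their whole view to build evidence.

Several adaptive queries asked after the collection, with total privacy parameter $\epsilon$, can be merged into one circuit. A single query therefore suffices.

### 2.3 Building Blocks

We work in a group $\mathbb G$ of prime order at most $2^\lambda$ in which DDH is hard.

2.3.1 *Commitment and hashing.* Bitwise ElGamal encryption, with its public key, is a perfectly binding and computationally hiding commitment. For random $g_1,\dots,g_k\in\mathbb G$, the function $H(\beta)=\prod_t g_t^{\beta_t}$ on $\{0,1\}^k$ is collision resistant [Bellare et al. 1994].

2.3.2 *Two-party computation.* DDH gives oblivious transfer [Naor and Pinkas 2001]. Hence every efficient randomized two-party functionality has a protocol secure against either party being malicious. The first party receives its output first and may then abort [Goldreich 2004, Chapter 7]. These protocols compose sequentially [Canetti 2000].

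We therefore analyze submissions as if an ideal party carried them out, which changes the relevant probabilities negligibly. Against a dishonest pollster, $v$ is defined by the committed secret, which we fix nonuniformly along with the pollster's first message.

2.3.3 *Codes.* For every rate $R<1$ there is an $\eta>0$ with the following property. For all large lengths, there is a binary code of rate at least $R$ that can be encoded, and decoded from an $\eta$ fraction of errors, in polynomial time [Justesen 1972].

2.3.4 *Concentration.* Suppose a martingale starts at zero, has increments at most $b$ in absolute value, and has conditional variances summing to at most $V$. It then ends above $a>0$ with probability at most $\exp(-a^2/(2V+2ba/3))$ [Freedman 1975].

## 3. SELF-ENFORCING PRIVACY WITH SPARSE BAITS

The parameters are a slack $\xi\in(0,1]$, a bait rate $\alpha\in(0,1]$, a power of two $M$, and an integer $B$. There are $N=BM$ *slots*, arranged in $B$ *blocks* of $M$ slots each.

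### 3.1 Setup

Fix a code of length $B\log_2M$ with message length $k\ge(1-\xi/8)B\log_2M$. Let $\eta=\eta(\xi)$ be the fraction of errors it corrects. We read a codeword as $B$ symbols in $\{1,\dots,M\}$, so that it *marks* one slot in each block.

### 3.2 Commitment to the Bounty

The pollster draws a uniform $\beta\in\{0,1\}^k$ and a hash function $H$. It publishes $H$, the digest $c=H(\beta)$, and a commitment to $\beta$. The algorithm $\mathsf{Verify}$ accepts any preimage of $c$ in $\{0,1\}^k$.

### 3.3 Data Submission

An honest respondent privately and independently declares her submission a bait with probability $\alpha$. When $\alpha=1$, every submission is a bait. She and the pollster then compute the following functionality, with the respondent as the first party.

1. Check that the pollster's input opens the commitment to a string $\beta$ with $H(\beta)=c$. If not, stop.
2. Draw a uniform slot $j_i$ and give it to the respondent only. Let $e_i=1$ if the codeword of $\beta$ marks $j_i$, and $e_i=0$ otherwise.
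3. Give the pollster $v_i=x_i\oplus e_i$ for a bait, and $v_i=x_i$ otherwise.

### 3.4 Claiming the Bounty

Given a leak $z$, each bait $i$ with $z_i\ne\bot$ casts a vote in slot $j_i$. The vote is $+1$ if $z_i\neq x_i$ and $-1$ otherwise. The hunter picks a slot with the largest total in each block, decodes the resulting word, and presents the decoded message. She needs to know neither $\ell$ nor $\gamma$.

### 3.5 Security

THEOREM 3.1. *Assume DDH and fix $\xi\in(0,1]$. There is a constant $C$ such that the following hold whenever $M\ge C$ and $B\ge C\lambda$ are polynomially bounded.*

*(a) In an honest execution, a bait is altered with probability $1/M$, and other submissions are exact.*

*(b) The scheme catches $(\ell,\gamma)$-breaches if $\alpha\ell D(\gamma)\ge(1+\xi)N\ln M$ and $\alpha\ell\gamma^2\ge CN$.*

*(c) The scheme is $\epsilon$-safe if $(1+\xi)\epsilon n\le N\ln M$.*

*(d) The scheme is $\epsilon$-safe for independent queries if $(1+\xi)\,\epsilon\tanh(\epsilon/2)\,n\le N\ln M$.*

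Part (a) is immediate, and Section 4 proves the rest. We first choose the parameters.

COROLLARY 3.2. *Assume DDH, let $\epsilon n/\lambda\to\infty$, and fix $\xi\in(0,1]$. There is an $\epsilon$-safe scheme in which every submission is a bait and which*

- *catches $(\ell,\gamma)$-breaches for each fixed $\gamma<1/2$ and $\ell\ge(1+\xi)\epsilon n/D(\gamma)$;*
- *catches $(\ell,1/2)$-breaches for all $\ell$ above a threshold of order $\epsilon n/\ln(\epsilon n/\lambda)$;*
- *alters $O(\lambda\ln(\epsilon n/\lambda)/\epsilon)=o(n)$ bits in expectation.*

*If $\epsilon$-safety is needed only for independent queries, then $\epsilon$ may be replaced by $\epsilon\tanh(\epsilon/2)$ in the growth hypothesis and in all three bounds.*

PROOF. Apply Theorem 3.1 with $\alpha=1$ and slack $\xi/4$. Put $\Lambda=(1+\xi/4)\epsilon n$. Let $M$ be the largest power of two with $C\lambda M\ln M\le\Lambda$, and let $B=\lceil\Lambda/(M\ln M)\rceil$. Then
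$$C\lambda\le B\le4C\lambda+1,\qquad \ln M\sim\ln(\epsilon n/\lambda)\to\infty,\qquad \Lambda\le N\ln M=(1+o(1))\Lambda .$$
Safety follows from (c). For fixed $\gamma<1/2$, the first condition of (b) holds for large $\lambda$ because $(1+\xi/4)^2<1+\xi$. It implies the second because $\ln M\to\infty$. For $\gamma=1/2$, part (b) asks only for $\ell\ge4CN$. The expected number of altered bits is $n/M\le nB\ln M/\Lambda$. For independent queries, use (d) in place of (c). □

When $\epsilon^2n=O(\lambda)$, we may instead take $M$ constant and $B=O(\lambda)$. The scheme is then safe for independent queries and catches breaches of $O(\lambda/(\alpha\gamma^2))$ bits, however large $n$ is.

## 4. ANALYSIS OF THE SCHEME

### 4.1 Dishonest Pollster

The pollster may place its errors as it likes, but it cannot aim them at particular slots.

PROOF OF THEOREM 3.1(b). The commitment opens to at most one $\beta$. If there is none with $H(\beta)=c$, the pollster receives nothing and no breach is possible.

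Otherwise, draw all slots and bait declarations in advance. Since $x$ is uniform, $v$ is independent of them, and so is the pollster's whole view. Condition on that view. Suppose $z$ is a breach with $\ell_1$ correct and $\ell_0$ incorrect entries. Then $\ell_0+\ell_1\ge\ell$ and $\ell_1-\ell_0\ge2\gamma(\ell_0+\ell_1)$.

The leaked entries vote independently. Each falls in any given slot with probability $\alpha/N$ and casts no vote with probability $1-\alpha$. In a marked slot, correct entries vote $+1$ and incorrect entries vote $-1$. In an unmarked slot the signs are reversed.

Replace the two counts by independent Poisson variables with means $\ell_0$ and $\ell_1$. A Poisson variable with integer mean $m\ge1$ equals $m$ with probability at least $1/(e\sqrt m)$. So every event is at most $e^2n$ times as likely in the original experiment as in the new one. In the new experiment, the totals of different slots are independent. Put
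$$\mu=\alpha(\ell_0+\ell_1)/N,\qquad \tau=(1-\xi/4)\,2\gamma\mu .$$

The total of a marked slot has mean at least $2\gamma\mu$ and variance $\mu$. By Chebyshev's inequality, it is below $\tau$ with probability at most $4/(\xi^2\gamma^2\mu)\le4/(\xi^2C)$.

Let $S$ be the total of an unmarked slot. If $\gamma=1/2$, then $S\le0<\tau$. Otherwise put $\delta=1/2-\gamma$ and $h=\ln\frac{1-\delta}{\delta}$, so that $D(\gamma)=2\gamma h$. We have
$$\mathbb E\,e^{hS}=\exp\Big(\frac{\alpha}{N}\big(\ell_0(e^h-1)+\ell_1(e^{-h}-1)\big)\Big)\le\exp\big(\mu(\delta e^h+(1-\delta)e^{-h}-1)\big)=1 .$$
Since $(1-\xi/4)(1+\xi)\ge1+\xi/2$, Markov's inequality gives
$$\Pr[S\ge\tau]\le e^{-(1-\xi/4)\mu D(\gamma)}\le M^{-1-\xi/2}.$$

Each block is therefore misread with probability at most $4/(\xi^2C)+C^{-\xi/2}$, which is at most $\eta/2$ for large $C$. By Hoeffding's inequality, more than $\eta B$ blocks are misread with probability at most $e^{-\eta^2B/2}$. In the original experiment this probability is at most $e^2n\,e^{-\eta^2B/2}$, which is negligible. Outside this event, at most an $\eta$ fraction of the codeword's bits are wrong, and the hunter decodes $\beta$. □

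### 4.2 Honest Pollster

Parts (c) and (d) share a reduction. Accepted evidence other than $\beta$ yields a collision of $H$, so it suffices to bound the probability $P$ that the adversary outputs $\beta$. Replace the published commitment by a commitment to zero, and let the functionality use $\beta$ without checking it. The experiment is efficient and the commitment is hiding, so $P$ changes negligibly.

Put $T=B\ln M$, so that $N\ln M=MT$. Call an experiment a *reference experiment* if the adversary's view in it depends on $\beta$ only through $c$. The digest takes at most $2^\lambda$ values. In a reference experiment, the adversary thus outputs $\beta$ with probability
$$P_{\rm ref}\le2^{\lambda-k}\le2^\lambda e^{-(1-\xi/8)T}.$$
For each part we will find a reference experiment with
$$P\le e^{-\Omega(T)}+e^{(1-3\xi/8)T}P_{\rm ref}.\tag{1}$$
This suffices, because the last term is at most $2^\lambda e^{-\xi T/4}\le2^{-\lambda}$ once $C\ge8/\xi$.

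We draw a slot for every respondent in advance. For each value of $\beta$, the bits $e_i$ are then independent and equal $1$ with probability $1/M$.

PROOF OF THEOREM 3.1(c). In the reference experiment, the functionality hands out slots but never flips a bit. Fix $\beta$, the public parameters, the slots, and the adversary's coins. The adversary then makes the same submissions, abandons the same ones, and names the same $F$ in both experiments.

The two data vectors differ in at most $W=\sum_ie_i$ places. Each answer is therefore at most $e^{\epsilon W}$ times as likely in the real experiment as in the reference experiment.

By hypothesis, $\mathbb EW=n/M\le(1-\xi/2)T/\epsilon$. Freedman's inequality with $a=\xi T/(8\epsilon)$ gives
$$\Pr[\epsilon W>(1-3\xi/8)T]\le\exp\big(-\xi^2T/(192\,\epsilon_0)\big).$$
This proves (1). □

### 4.3 A Stronger Bound for Independent Queries

A query that does not know the slots sees the flips as independent noise. The next lemma shows that it then learns essentially no more about them than randomized response [Warner 1965] would reveal.

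LEMMA 4.1. *Let $\mathbf e=(e_1,\dots,e_n)$ consist of independent bits of mean $\theta\in(0,1)$. Let $Z$ be the output of an $\epsilon$-differentially private function of $\mathbf e$ with finite range. For every $a>0$,*
$$\Pr\Big[\ln\frac{\Pr[Z\mid \mathbf e]}{\Pr[Z]}>\theta n\epsilon\tanh(\epsilon/2)+2a\Big]\le2\exp\Big(-\frac{a^2}{8\epsilon^2e^\epsilon\theta n+2\epsilon a}\Big).$$

PROOF. Put
$$p_i=\Pr[e_i=1\mid Z,e_1,\dots,e_{i-1}],\qquad r_i=\ln\frac{p_i(1-\theta)}{\theta(1-p_i)} .$$
By Bayes' rule, $r_i$ is the log-likelihood ratio of $Z$ under $e_i=1$ and $e_i=0$, given the earlier bits. The later bits are averaged with the same weights in both cases, so $|r_i|\le\epsilon$. Thus $p_i\in[p_-,p_+]$, where $p_\pm=\theta e^{\pm\epsilon}/(1-\theta+\theta e^{\pm\epsilon})$.

Let $K(p)=p\ln\frac p\theta+(1-p)\ln\frac{1-p}{1-\theta}$. The chain rule gives
$$\ln\frac{\Pr[Z\mid \mathbf e]}{\Pr[Z]}=\ln\frac{\Pr[\mathbf e\mid Z]}{\Pr[\mathbf e]}=\sum_i\big(K(p_i)+(e_i-p_i)r_i\big).$$
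The convex function $K$ lies below its chord on $[p_-,p_+]$. Write the chord as $J+\sigma(p-\theta)$. Since $|K'|\le\epsilon$ on this interval, $|\sigma|\le\epsilon$.

To bound $J$, take a bit of mean $\theta$ and report it after flipping it with probability $1/(1+e^\epsilon)$. The two posteriors are $p_\pm$ and they average to $\theta$. Hence $J$ is the mutual information between the bit and the report. Mutual information is at most the mean divergence of the report's conditional law from any fixed law. Taking that law to be the one for input $0$ gives $J\le\theta\epsilon\tanh(\epsilon/2)$.

Substituting the chord and rearranging, we obtain
$$\ln\frac{\Pr[Z\mid \mathbf e]}{\Pr[Z]}\le nJ+\sum_i(e_i-p_i)(r_i-\sigma)+\sigma\sum_i(e_i-\theta).$$
The first sum is a martingale for the filtration that reveals $Z$ and then $e_1,e_2,\dots$. The second is a sum of independent centered variables. In both, the increments are at most $2\epsilon$ in absolute value. Their conditional variances sum to at most $4\epsilon^2e^\epsilon\theta n$, because $p_+\le e^\epsilon\theta$. Apply Freedman's inequality to each sum. □

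PROOF OF THEOREM 3.1(d). Condition on $\beta$, the public parameters, and the adversary's coins. This fixes $F$, the inputs, and the bait declarations. The answer $Z$ is then an $\epsilon$-differentially private function of $\mathbf e$.

In the reference experiment, compute the answer from a fresh independent copy of $\mathbf e$, whose law does not depend on $\beta$. The likelihood ratio of the slots and the answer between the two experiments is $\Pr[Z\mid\mathbf e]/\Pr[Z]$.

Apply Lemma 4.1 with $\theta=1/M$ and $a=\xi T/16$. By hypothesis, $\theta n\epsilon\tanh(\epsilon/2)\le(1-\xi/2)T$. Since $\epsilon\le\epsilon_0$, this also gives $\epsilon^2e^\epsilon\theta n=O(T)$. The ratio therefore exceeds $e^{(1-3\xi/8)T}$ with probability $e^{-\Omega(T)}$, which proves (1). □

Golle et al. point out a gap between the releases that are safe and those that are punished. For independent queries and leaks of all $n$ bits, the gap in accuracy now closes. Fix $\epsilon$, let $n/\lambda\to\infty$, and put $\gamma_\epsilon=\frac12\tanh(\epsilon/2)$. Then $D(\gamma_\epsilon)=\epsilon\tanh(\epsilon/2)$. For each fixed $\gamma>\gamma_\epsilon$, Corollary 3.2 with small $\xi$ gives a safe scheme that catches $(n,\gamma)$-breaches.

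No safe scheme can do so for a fixed $\gamma<\gamma_\epsilon$. Randomized response is itself an independent $\epsilon$-differentially private query, and its output is such a breach with probability $1-o(1)$.

## 5. A MATCHING BOUND FOR RECONSTRUCTING SCHEMES

*Definition 5.1.* A scheme is *$(\ell,\gamma)$-reconstructing* if it catches $(\ell,\gamma)$-breaches and there is an efficient algorithm $R$ with the following property. After an honest collection of uniform data, an efficient pollster has negligible probability of producing an $(\ell,\gamma)$-breach $z$ with $R(\omega,z)\ne v$.

This holds whenever the hunter recovers a secret that determines the values of all baits. It thus covers our scheme and the noninteractive schemes of Golle et al. We place any coins of $R$ in $\omega$.

We will turn $R$ into a private query that outputs $v$. Let $L(\cdot\mid y)$ be the random leak that treats the bits of $y$ independently. It erases each with probability $1-\rho$, and flips each surviving bit with probability $\delta$. Here $0<\rho\le1$ and $0<\delta<1/2$, and we put $h=\ln\frac{1-\delta}\delta$.

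LEMMA 5.2. *Let $R$ be any function from leaks to $\{0,1\}^n$, and put $\pi(u)=\Pr_{z\sim L(\cdot\mid u)}[R(z)=u]$. For $s>0$ and $0<\nu\le1/8$, define*
$$\epsilon'=\frac\rho s\big((1-\delta)e^{sh}+\delta e^{-sh}-1\big),\qquad \epsilon^*=\epsilon'+8\nu(\epsilon'+\rho h),\qquad w=e^{-h}\nu^{1/s}.$$
*There is an $\epsilon^*$-differentially private query $F$ such that $\Pr[F(v)=v]\ge w/8$ whenever $\pi(v)\ge3/4$. It makes $O(n+\ln(1+1/\epsilon^*))$ calls to $R$.*

PROOF. By convexity, $\epsilon'\ge\rho(1-2\delta)h>0$. Consider the following procedure on input $y$.

1. Draw $z\sim L(\cdot\mid y)$. Let $u=R(z)$, and let $d$ be the Hamming distance from $y$ to $u$.
2. Continue with probability $\min\{1,\,we^{-\epsilon'd}L(z\mid u)/L(z\mid y)\}$. Otherwise return $\bot$.
3. Draw $t$ fresh leaks from $L(\cdot\mid u)$. Return $u$ if $R$ maps at least half of them to $u$, and return $\bot$ otherwise.

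Here $t$ is the least integer with $e^{-t/8}\le2^{-n}\min\{\epsilon^*,1/3\}$. The query $F$ runs this procedure with probability $1/4$. It outputs a uniform $n$-bit string with probability $1/4$, and $\bot$ with probability $1/2$.

Fix a candidate $u$ at distance $d$ from $y$. The probability of reaching step 3 with $u$ is
$$\sum_{z:R(z)=u}\min\{L(z\mid y),\,we^{-\epsilon'd}L(z\mid u)\}=we^{-\epsilon'd}\,G(y),\tag{2}$$
where, for $z\sim L(\cdot\mid u)$,
$$G(y)=\mathbb E\big[\mathbf 1\{R(z)=u\}\min\{1,Y\}\big],\qquad Y=\frac{e^{\epsilon'd}L(z\mid y)}{w\,L(z\mid u)} .$$
Only the $d$ coordinates where $y$ and $u$ differ contribute to $Y$. By independence,
$$\mathbb E\,Y^{-s}=w^se^{-s\epsilon'd}(1+s\epsilon')^d\le w^s .$$
Markov's inequality gives $\Pr[Y<e^h]\le(we^h)^s=\nu$. In particular, $G(y)\ge\pi(u)-\nu$ for every $y$.

Let $y'$ differ from $y$ only in coordinate $j$. By symmetry we may assume $y_j=u_j$. Passing from $y$ to $y'$ multiplies $Y$ by a factor $V$, equal to $e^{\epsilon'}$ if $z_j=\bot$ and to $e^{\epsilon'\pm h}$ otherwise. This factor is independent of $Y$, and $\mathbb E|\ln V|\le\epsilon'+\rho h$.

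If $Y\ge e^h$, then $\min\{1,Y\}$ and $\min\{1,YV\}$ both equal $1$. In every case they differ by at most $|\ln V|$. Hence
$$|G(y)-G(y')|\le\nu(\epsilon'+\rho h).$$

We now check privacy for each kind of output.

*Strings $u$ with $\pi(u)\ge1/4$.* Both values of $G$ are at least $1/8$. So the logarithm of (2) changes by at most $\epsilon'+8\nu(\epsilon'+\rho h)=\epsilon^*$. The chance of passing step 3 and the uniform branch do not depend on the input.

*Strings $u$ with $\pi(u)<1/4$.* By Hoeffding's inequality, step 3 is passed with probability at most $e^{-t/8}$. For every input, $\Pr[F=u]$ then lies between $2^{-n}/4$ and $(1+\epsilon^*)2^{-n}/4$.

*The output $\bot$.* Let $m,m'\le1/2$ be the probabilities of outputting a string on two neighboring inputs. The previous cases give $m'\ge e^{-\epsilon^*}m$. Thus $(1-m')/(1-m)\le2-e^{-\epsilon^*}\le e^{\epsilon^*}$.

Finally, let $y=u=v$ with $\pi(v)\ge3/4$. Then (2) equals $w\pi(v)$, and step 3 is passed with probability at least $2/3$. So $\Pr[F(v)=v]\ge\frac14\cdot\frac{3w}4\cdot\frac23=w/8$. □

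Every output of $F$ has probability at least $2^{-n-2}$. Rounding its coin biases to polynomially many digits therefore changes the privacy parameter by an exponentially small amount. The next proof leaves room for this.

THEOREM 5.3. *Let $\epsilon n\to\infty$, and let a scheme be $\epsilon$-safe and $(\ell,\gamma)$-reconstructing. If $\gamma<1/2$ is fixed, then*
$$\ell\ge(1-o(1))\,\frac{\epsilon n}{D(\gamma)} .$$
*If $\gamma=1/2$, then $\ell>\epsilon n/(20\ln(\epsilon n))$ for all large $\lambda$.*

PROOF. The adversary submits uniform data honestly, asks the query of Lemma 5.2 for $R(\omega,\cdot)$, and runs $\mathsf{Hunt}$ on the answer. The vector $v$ is itself a breach, so $\mathsf{Hunt}(\omega,v)$ is rejected with negligible probability. It remains to show that, if $\ell$ is too small, the query is permitted and returns $v$ with non-negligible probability.

Let $\gamma<1/2$, and suppose that $\ell\le(1-\zeta)\epsilon n/D(\gamma)$ for a fixed $\zeta\in(0,1)$ and infinitely many $\lambda$. A larger breach is also a smaller one. We may therefore raise $\ell$ to the integer part of the lesser of this bound and $n$, so that $\ell\to\infty$.

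For a small constant $\zeta'>0$, set
$$\rho=\min\{1,(1+\zeta')\ell/n\},\qquad\delta=(1-\zeta')(1/2-\gamma).$$
The leak $L(\cdot\mid v)$ is an $(\ell,\gamma)$-breach with probability $1-o(1)$. Hence $\pi(v)\ge3/4$ with probability $1-o(1)$.

As $s\to0$, we have $\epsilon'/\rho\to(1-2\delta)h=D(1/2-\delta)$. Sufficiently small constants $\zeta'$, $s$, and $\nu$ thus give $\epsilon^*\le(1-\zeta/2)\epsilon$. Since $w$ is then a constant, the pollster is framed with constant probability.

Let $\gamma=1/2$, and suppose that $\ell\le\epsilon n/(20\ln(\epsilon n))$ infinitely often. Raise $\ell$ in the same way, and set
$$\rho=\min\{1,2\ell/n\},\qquad\delta=1/(100\ell),\qquad s=1/h,\qquad\nu=1/8 .$$
The leak is an $(\ell,1/2)$-breach with probability at least $0.98-o(1)$. By Markov's inequality, $\pi(v)\ge3/4$ with probability at least $0.92-o(1)$. Moreover $\epsilon'\le2\rho h$, so for large $\lambda$,
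$$\epsilon^*\le5\rho h\le10\,\ell\ln(100\ell)/n\le\epsilon/2 .$$
Finally $w=(8e)^{-h}\ge(100\ell)^{-4}$, which is not negligible. □

## 6. LIMITS OF EVERY NONINTERACTIVE SCHEME

A scheme might escape Theorem 5.3 by producing evidence without revealing $v$. Even then, a query that can run the verifier can assemble an accepted leak one entry at a time.

THEOREM 6.1. *If a noninteractive scheme is $\epsilon$-safe and catches $(\ell,1/2)$-breaches, then $9\ell^3>\epsilon n$ for all large $\lambda$.*

PROOF. The adversary submits uniform data honestly. Fix disjoint groups $I_1,\dots,I_\ell$ of $r=\lfloor n/\ell\rfloor$ respondents each. A *prefix* is a list $Q=((i_1,b_1),\dots,(i_t,b_t))$ with $i_a\in I_a$ and $b_a\in\{0,1\}$.

Given $y\in\{0,1\}^n$, complete $Q$ to a leak $z$ by choosing a uniform index $i$ from each remaining group and reporting $y_i$. Let $\Phi_y(Q)$ be the probability that $\mathsf{Hunt}(\omega,z)$ is accepted. Since the scheme catches breaches, $\mathbb E\,\Phi_v(\emptyset)=1-o(1)$.

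To estimate $\Phi_y(Q)$, shuffle each remaining group independently. Form $r$ completions, the $a$-th of which uses the $a$-th member of every remaining group, and record the fraction accepted. Let $\hat\Phi_y(Q)$ be the average of $16\ell^2$ independent repetitions. It is unbiased, and its expected absolute error is at most $1/(8\ell)$. For any fixed shuffles, changing one bit of $y$ changes it by at most $1/r$.

The query starts from the empty prefix. At step $t$ it draws a uniform $i_t\in I_t$. It then appends $(i_t,b)$, choosing $b\in\{0,1\}$ with probability proportional to
$$\exp\big(2\ell\,\hat\Phi_y(Q,(i_t,b))\big).$$
It outputs the final prefix. For fixed indices and shuffles, each step is $(4\ell/r)$-differentially private. The whole query therefore has privacy parameter at most $4\ell^2/r\le8\ell^3/n$.

Run the query on $y=v$. Appending the true bit $v_{i_t}$ would preserve $\Phi_v$ in expectation over $i_t$. If the two estimates differ by $\Delta$, the chosen estimate falls short of the larger one by
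$$\Delta/(1+e^{2\ell\Delta})\le1/(4\ell)$$
in expectation. The two estimation errors cost at most another $1/(4\ell)$. Each step thus lowers $\mathbb E\,\Phi_v$ by at most $1/(2\ell)$.

After $\ell$ steps, the output yields accepted evidence with probability at least $1/2-o(1)$. If $9\ell^3\le\epsilon n$, the query remains $\epsilon$-differentially private after its coin biases are rounded to polynomially many digits. Safety forbids this from happening for infinitely many $\lambda$. □

By contrast, for small constant $\epsilon$, the interactive scheme of Golle et al. [2008, Proposition 5.1] needs only $O(\lambda)$ exposed baits, whatever the value of $n$. For large polls, then, three features cannot be combined: noninteractive verification, safety under arbitrary private queries, and the sensitivity to small leaks that interaction provides.

Perfect exactness is also unattainable.

PROPOSITION 6.2. *An $\epsilon$-safe scheme that catches $(\ell,1/2)$-breaches alters more than $n/(2\ell)$ bits in expectation in an honest collection of uniform data, for all large $\lambda$.*

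PROOF. Otherwise $x$ and $v$ agree on a uniformly random set of $\ell$ positions with probability at least $1/2$. The respondents run $\mathsf{Hunt}$ on their own bits at those positions. They win with probability at least $1/2-o(1)$, without using the query. □

With $\alpha=1$, $B=O(\lambda)$, and $\ell=\lceil4CN\rceil$, our scheme alters $n/M=O(\lambda n/\ell)$ bits. This is within a factor $O(\lambda)$ of the bound.

## 7. COMPARISON OF BOUNDS

To compare with Golle et al., we translate their guarantees into breach sizes. Their Theorem 4.1 is informative only if $\epsilon\max_is_i<\ln2$, which requires more than $\epsilon n/\ln2$ positions. Each secret bit is recovered by a majority vote among its leaked copies. Getting all $\kappa$ bits right takes on the order of $\gamma^{-2}\ln\kappa$ copies per position.

The table gives the resulting orders. Our entries carry the hypotheses of Corollary 3.2 and Theorem 5.3.

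| Queries and breach | Golle et al. | This article | Lower bound |
|---|---|---|---|
| Arbitrary, fixed $\gamma<1/2$ | $\epsilon n\gamma^{-2}\ln\kappa$ | $(1+\xi)\epsilon n/D(\gamma)$ | $(1-o(1))\epsilon n/D(\gamma)$, if reconstructing |
| Arbitrary, $\gamma=1/2$ | $\epsilon n\ln\kappa$ | $O(\epsilon n/\ln(\epsilon n/\lambda))$ | $\epsilon n/(20\ln(\epsilon n))$, if reconstructing |
| Independent, fixed $\gamma<1/2$ | $\epsilon^2n\gamma^{-2}$ times logarithms, counting queries only | $(1+\xi)\epsilon\tanh(\epsilon/2)\,n/D(\gamma)$, all queries | accuracy threshold tight at $\ell=n$ |

Against arbitrary queries, the gain is one logarithmic factor for noisy leaks and two for error-free leaks. Theorem 5.3 shows that reconstructing schemes have essentially nothing more to gain. For independent queries other than counts, where only their Theorem 4.1 applied, there is a further factor of at least $2/\epsilon$.

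## 8. CONCLUSION

Under DDH, a single scheme offers noninteractive verification, a bait in every submission, nearly exact data, and safe differentially private publication, without a trusted party. For uniform data and $\epsilon n/\lambda\to\infty$, its threshold for noisy breaches is optimal among reconstructing schemes. Some alteration of the data, and some growth of the threshold with $\epsilon n$, are unavoidable in every $\epsilon$-safe noninteractive scheme.

Three questions remain open. For schemes that are not reconstructing, we have only placed the threshold between order $(\epsilon n)^{1/3}$ and the bounds of Corollary 3.2. For independent queries, we proved optimality only at $\ell=n$. Finally, our detection guarantee assumes uniform data, and extending it to a pollster with side information will require a different definition of a breach.
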